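# Optimal Rates for Recognizing a Target's Inertia Via Its Track Under a White-Noise Newtonian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A single rigid target is driven by independent white-noise forces and torques, whose covariances are known and diagonal in its principal axes. Its position is sampled $n$ times in Gaussian noise over a fixed interval. We find the optimal rates at which its moments of inertia can be recognized from this track. Under isotropic forcing the track carries no information about them. Under anisotropic forcing of full rank, two of the moments have rate $n^{-1/32}$. When the force is confined to a body axis or plane, this improves to $n^{-1/14}$, and we determine the crossover. Depending on the rank and on the target's symmetry class, assumed known, the third moment has rate $n^{-1/32}$, $n^{-1/56}$ or $n^{-1/128}$, or cannot be estimated consistently. Adding $m$ images that show orientation but not type replaces each rate by its minimum with $m^{-1/8}$.

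## 1 Introduction

This paper concerns the link between tracking and recognition in the Bayesian model of Miller, Srivastava and Grenander [1]. They induce a prior on tracks by driving Newton's equations with white noise in the body frame. They argue that the two tasks are then inseparable, since the equations depend on the target's orientation. The link is used in one direction: images supply the orientation, which informs the track.

We ask about the other direction. *Can a target that is never resolved be recognized from its track, and how many images is a track worth?* In the six equations of motion listed in [1], the type enters through the moments of inertia. Only the three translational equations are used there. We drive all six with white noise and ask how close two sets of inertias can be while still being told apart.

The answer depends on the symmetry and rank of the force covariance. With the isotropic forcing of [1], the track is independent of the rotational motion. With anisotropic forcing, the local covariance of the acceleration turns with the body, and the roughness of this turning reveals the inertia.

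A faster mechanism appears when some body direction receives no random force, as with pure thrust or flight without side force. Over a time $h$ the body departs from uniform rotation by an angle of order $h^{3/2}$. This deflects a random displacement of order $h^{3/2}$, and so moves the target by $h^3$ in the unforced direction. The sensor resolves $(nh)^{-1/2}$. This suggests that the track holds $n^{1/7}$ usable measurements of the torque, and we prove that it does. The estimator uses $5\times5$ determinants that cancel the unknown orientation and angular velocity. The lower bound steers a target of slightly different inertia along the same track by tilting its own random force.

Orientation measurements have long been used to aid tracking [2], and joint tracking and classification has been implemented with particle filters [3]. Asymptotic recognition errors for images are derived in [4]. Rigid bodies of unknown inertia are tracked from position data by a deterministic filter in [5], and inertia is estimated from torque-free attitude data in [6]. Rotational diffusion is estimated from planar particle tracks by fourth moments in [7]. We know of no optimal rates for the present question.

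The closest mathematical work is on hidden volatility. A scalar volatility of Hurst index $H<1$ has minimax rate $n^{-1/(4H+2)}$ for $H$; see Chong et al. [8], who build on [9, 10]. Iterating that formula with $H=3/2$ suggests our exponents $1/32$ and $1/128$, although those theorems do not cover this case. It does not give $1/14$, $1/56$ or the crossover. Singular covariances are studied in [11, 12], where the aim is to test the rank. We borrow pre-averaging from [13], determinants of increments from [11], the matching of low frequencies of a hidden path from [9, 10], and coupling by feedback drifts from [14].

Section 2 defines the parameter space and section 3 the posterior. Section 4 states the theorem and the algorithm, and section 5 lists the resulting rates. The proof is in the Appendix.

## 2 Recognition Via Moments of Inertia

A target has position $p(t)\in\mathbb R^3$ and body-to-inertial rotation $R(t)\in SO(3)$, for $t\in[0,1]$. Write $[x]$ for the matrix of $y\mapsto x\times y$. The body-frame velocities $v,q$ are defined by $\dot p=Rv$ and $\dot R=R[q]$. The initial state is fixed and known.

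The body axes $e_1,e_2,e_3$ are principal axes, with inertia $\mathbf I=\mathrm{diag}(I_1,I_2,I_3)$. The torques have known amplitudes $\tau_i>0$. We identify the **type** with
$$\theta=(\theta_1,\theta_2,\theta_3),\qquad \theta_i=\tau_i/I_i,\qquad \Theta=\mathrm{diag}(\theta).$$
It ranges over a known compact alphabet $\mathcal A\subset(0,\infty)^3$.

The force per unit mass has a known diagonal covariance. We split off its isotropic part and write it as
$$D+\eta\,\mathrm{Id},\qquad D=\Lambda^2=\mathrm{diag}(d_1,d_2,d_3),\qquad \min_i d_i=0 .$$
The matrix $D$ is fixed, while $\eta=\eta_n\ge0$ may be any bounded sequence. If $D\ne0$, label the axes so that the forcing is either *axial*, $D=\mathrm{diag}(d_1,0,0)$, or *planar*, $D=\mathrm{diag}(0,d_2,d_3)$ with $d_2,d_3>0$. We consider three symmetry classes:

- **Class A:** $d_2\neq d_3$.
- **Class B:** $d_2=d_3$, and $\theta_2>\theta_3$ throughout $\mathcal A$.
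- **Class C:** $d_2=d_3$, and $\theta_2=\theta_3$ throughout $\mathcal A$.

## 3 Bayesian Posterior

### 3.1 Prior on Tracks

**Dynamics:** We use Eqn. 4 of [1] with white forces and torques:
$$dv+q\times v\,dt=\Lambda\,dW+\sqrt\eta\,dW^0,\qquad dq+\mathbf I^{-1}(q\times\mathbf Iq)\,dt=\Theta\,dB. \tag{1}$$
Here $B,W,W^0$ are independent standard Brownian motions in $\mathbb R^3$.

**Proposition 1** *There is a Brownian motion $\bar W$, independent of $(B,W)$, such that*
$$d\dot p=R\Lambda\,dW+\sqrt\eta\,d\bar W. \tag{2}$$
*In particular, if $D=0$, the track is independent of $R$ and its law does not depend on $\theta$.*

**Proof:** We have $d(Rv)=R(dv+q\times v\,dt)$. Given $(B,W)$, the process $\bar W=\int R\,dW^0$ is a standard Brownian motion, because $R$ is orthogonal. Q.E.D.

**Remark:** Thus the covariance $\mathcal K_p$ of [1] depends at most on the initial orientation, when the matrix $\Psi$ in its Eqn. 5 is read as the physical rotation $R$. The matrix printed in Eqn. 1 of [1] is $R^T$.

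### 3.2 Data Likelihood

**Low resolution tracking:** We idealize the array and range radar of [1] as a position sensor,
$$y_j=p(j/n)+\xi_j,\qquad j=1,\dots,n.$$

**High resolution imaging:** There are $m=m_n\ge0$ images,
$$z_l=\mathcal P(R(l/m))+\zeta_l,\qquad l=1,\dots,m.$$
The map $\mathcal P$ is a known smooth embedding of $SO(3)$ in a Euclidean space. It is the same for all types, as for a decoy with the right exterior. The noises $\xi_j,\zeta_l$ are independent standard Gaussian vectors, independent of the motion.

Let $P_{n,\theta}$ be the law of all the data, with the motion integrated out. The posterior on types is proportional to its density times the prior on $\mathcal A$.

## 4 Estimating the Target Type

### 4.1 The recognition distance.

Put
$$K_0=\min\{n^{1/7},(n/\eta^3)^{1/16}\},\qquad 
L_0=\begin{cases}n^{1/16}&\text{in class A},\\ K_0^{1/4}&\text{in class B},\\ 1&\text{in class C},\end{cases}$$
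with $K_0=n^{1/7}$ if $\eta=0$. Let $K=\max(K_0,m^{1/4})$ and $L=\max(L_0,m^{1/4})$, and define
$$\rho_n(\theta,\theta')^2=L(\theta_1-\theta_1')^2+K(\theta_2-\theta_2')^2+K(\theta_3-\theta_3')^2 .$$
Recall that laws $P_n$ are *contiguous* to $P_n'$, written $P_n\triangleleft P_n'$, if $P_n'(E_n)\to0$ implies $P_n(E_n)\to0$.

**Theorem 1** *IF, in the model of sections 2 and 3, $D\ne0$ and the alphabet is of class A, B or C, THEN for every bounded sequence $\eta_n\geq 0$ and every sequence $m_n$:*

1. *the estimator $\hat\theta_n$ of section 4.2 satisfies $\rho_n(\hat\theta_n,\theta_n)=O_P(1)$ under $P_{n,\theta_n}$, for every sequence $\theta_n\in\mathcal A$;*
2. *whenever $\theta_n,\theta'_n\in\mathcal A$ and $\rho_n(\theta_n,\theta_n')$ is bounded, $P_{n,\theta_n}$ and $P_{n,\theta_n'}$ are mutually contiguous.*

**Proof:** See the Appendix.

**Corollary 1** *Under the same assumptions, give two types $\theta_n,\theta_n'$ equal prior probability. The error probability of the Bayes recognizer tends to zero if and only if $\rho_n(\theta_n,\theta_n')\to\infty$.*

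**Proof:** If the distance diverges, choosing the type nearer to $\hat\theta_n$ has vanishing error. If it is bounded along a subsequence, contiguity prevents both error probabilities from vanishing. Q.E.D.

### 4.2 Algorithm Implementation

Write $N\sim a$ when $N$ is the largest power of two not exceeding $a$. The $N$ *cells* are the intervals $(t_{k-1},t_k]$, with $t_k=k/N$. Fix a smooth $\psi$ supported in $[1/4,3/4]$ with $\int\psi^2=1$. The *bump* of an interval is $\psi$ rescaled to that interval, with unit $L^2$ norm. Matrices carry the Frobenius inner product.

The *impulse* measured by a test function $\varphi$ is
$$X(\varphi)=n\sum_j\Big(\varphi(\tfrac{j+1}n)-2\varphi(\tfrac jn)+\varphi(\tfrac{j-1}n)\Big)y_j .$$
Its noise part, due to $\bar W$ and the $\xi_j$, is Gaussian with known covariance. To *debias* a product of two impulses is to subtract the covariance of their noise parts.

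1. **Force covariance.** For $N\le n^{1/4}$, let $Z_k^D$ be the debiased product $X(\varphi)X(\varphi)^T$, where $\varphi$ is the bump of cell $k$.

2. **Determinants.** Take $N\sim K_0$, $h=1/N$ and $J=1+\lfloor h(n\eta)^{1/4}\rfloor$. In each cell use local time $s\in[0,1]$, and divide the cell into $10J$ equal slots. For $r=1,\dots,2J$, let $\psi_1,\dots,\psi_5$ be the bumps of slots $r,r+2J,\dots,r+8J$. Put
$$x_a=X(\psi_a),\qquad \tilde x_a=X(s\psi_a).$$
For axial forcing, replace these by $g_a\times x_a$ and $g_a\times\tilde x_a$. Here $g_a$ is drawn uniformly from $\{\sqrt3e_1,\sqrt3e_2,\sqrt3e_3\}$, independently for each slot. Define
$$Y=\frac1{12}\sum_{\pi\in S_5}\mathrm{sgn}(\pi)\det(x_{\pi1},x_{\pi2},x_{\pi3})\;\tilde x_{\pi4}\times\tilde x_{\pi5},\qquad V=x_1(x_2\cdot x_3)(x_4\cdot x_5).$$
The matrix $YV^T$ is multilinear in the five pairs $(x_ax_a^T,\tilde x_ax_a^T)$. Let $H_r$ be its value on the debiased pairs. Put
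$$H^\pm=h^{-3/2}J^{-1}\sum_{r\text{ even/odd}}H_r,\qquad Z_k^\Sigma=(H^+)^TH^-/c_J,$$
with the constant $c_J$ given in Eqn. 9.

3. **Second and third moments of inertia.** Let $(\bar d_2,\bar d_3)$ be $(d_2,d_3)$ for planar forcing and $(d_1,d_1)$ for axial forcing. Set
$$\kappa_2=\bar d_2^{\,3}\bar d_3^{\,2},\qquad \kappa_3=\bar d_2^{\,2}\bar d_3^{\,3},\qquad \Sigma=\mathrm{diag}(0,\sigma_2,\sigma_3)=\mathrm{diag}(0,\kappa_2^2\theta_3^2,\kappa_3^2\theta_2^2).$$
With $N\sim K_0$, estimate $\mathrm{tr}\,\Sigma$, $\mathrm{tr}\,\Sigma D$ and $\mathrm{tr}\,\Sigma^2$ by the averages of
$$\mathrm{tr}\,Z^\Sigma_k,\qquad\langle Z^\Sigma_{2k},Z^D_{2k-1}\rangle,\qquad\langle Z^\Sigma_{2k},Z^\Sigma_{2k-1}\rangle .$$
Solve for $\theta_2,\theta_3$, using the first two in class A, the first and third in class B, and the first in class C.

4. **First moment of inertia.** In class A take $Z=Z^D$ with $N\sim n^{1/4}$. In class B take $Z=Z^\Sigma$. Let $M\sim N^{1/4}$, and for $l=1,\dots,M$ put
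$$U_l^\pm=\frac{2M^{5/2}}N\sum_{k\text{ even/odd}}\psi''(Mt_{k-1}-l+1)\,Z_k . \tag{3}$$
Equate the average of $\langle U_l^+,U_l^-\rangle$ to
$$2\big(\theta_1^2(a_2-a_3)^2+\theta_2^2a_3^2+\theta_3^2a_2^2\big), \tag{4}$$
where $a_j=d_j$ in class A and $a_j=\sigma_j$ in class B. Solve for $\theta_1$ using step 3. In class C return a constant.

5. **Images.** Take $N\sim m$ and $M\sim N^{1/4}$. Let $Z_k$ be one image from cell $k$, and form Eqn. 3. Write $\partial_iF(R)=\frac d{ds}F(Re^{s[e_i]})|_{s=0}$. Since $\mathcal P$ is an embedding, there are bounded Lipschitz maps $\ell_i$ with $\langle\ell_i(\mathcal P(R)),\partial_j\mathcal P(R)\rangle=\delta_{ij}$. Estimate $\theta_i^2$ by the average over $l\ge2$ of
$$\langle\ell_i(\bar z_l),U^+_l\rangle\,\langle\ell_i(\bar z_l),U^-_l\rangle,$$
where $\bar z_l$ is the mean of the $Z_k$ in the $(l-1)$-th of the $M$ coarse cells. Use this estimate for $\theta_1$ if $m^{1/4}>L_0$, and for $\theta_2,\theta_3$ if $m^{1/4}>K_0$.

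All estimates are clipped to a fixed interval containing the coordinates of $\mathcal A$. An undefined estimate is replaced by a constant.

## 5 Results

With no images, Theorem 1 gives the following orders of error. Each is optimal as soon as $\mathcal A$ contains a segment along which only the parameter concerned varies. In class C, $\theta_2=\theta_3$ counts as one parameter.

| Isotropic part | $\theta_2,\theta_3$ | $\theta_1$, class A | $\theta_1$, class B | $\theta_1$, class C |
|---|---|---|---|---|
| $\eta>0$ fixed | $n^{-1/32}$ | $n^{-1/32}$ | $n^{-1/128}$ | not consistent |
| $\eta\ge n^{-3/7}$ | $(\eta^3/n)^{1/32}$ | $n^{-1/32}$ | $(\eta^3/n)^{1/128}$ | not consistent |
| $\eta\le n^{-3/7}$ | $n^{-1/14}$ | $n^{-1/32}$ | $n^{-1/56}$ | not consistent |

Images improve the rate for $\theta_2,\theta_3$ exactly when $m\gg K_0^4$, and for $\theta_1$ exactly when $m\gg L_0^4$. For pitch and yaw under pure thrust, $n$ positions are therefore worth $n^{4/7}$ images. A fixed isotropic disturbance reduces this to $n^{1/4}$. For roll in class B the corresponding numbers are $n^{1/7}$ and $n^{1/16}$. These small exponents give quantitative support to the use of a second sensor in [1].

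All statements concern a fixed time interval. The gyroscopic terms of Eqn. 1 do not affect the rates there, but they may be informative over long flights, which we do not treat.

## 6 Appendix

**Proof of Theorem 1:** After a reduction, the proof has two parts: (i) the analysis of the estimator, and (ii) the construction of a second target that follows the first. Throughout, $n$ is large and is suppressed from $\theta_n,\theta_n'$. We write $O_*(a)$ for a variable whose $L^b$ norm is at most $C_ba$ for every finite $b$, uniformly in $n$, type, time and indices. Martingales are bounded with the Burkholder and Minkowski inequalities.

### Reduction

We use two standard facts.

**Lemma 1** *(a) Suppose $P_n,P_n'$ give the same law to a variable $\omega$, and the relative entropy of $P_n(\cdot|\omega)$ with respect to $P'_n(\cdot|\omega)$ is $O_P(1)$. Then $P_n\triangleleft P_n'$.*

*(b) Let $\beta$ be a Brownian motion in some filtration, and let $b_n$ be adapted with energy $\int|b_n|^2dt=O_P(1)$. Then the law of $\beta+\int b_n\,dt$ is contiguous to that of $\beta$. This holds jointly with any variables known at time zero.*

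**Proof:** Use $P(E)\log(1/P'(E))\le \mathrm{KL}(P\|P')+\log2$. For (a), apply it conditionally. For (b), stop the drift when its energy reaches $a$. Girsanov's theorem bounds the relative entropy by $a/2$, and the probability of stopping is uniformly small for large $a$. Q.E.D.

Define the *reference model* by Eqn. 2 and
$$dq=\Theta\,dB. \tag{5}$$
The gyroscopic drift in Eqn. 1 conserves $q^T\mathbf Iq$, so $\sup|q|=O_P(1)$ in both models. A solution of either equation for $q$ therefore solves the other, with $B$ shifted by a drift of energy $O_P(1)$. Solutions are pathwise unique. By Lemma 1(b), the two models are mutually contiguous along every sequence of types. It suffices to prove the theorem for the reference model.

### Part (i): The estimator

Under Eqn. 5, $\sup|q|=O_*(1)$. For smooth $F$, integrating $\frac d{dt}F(R)=\sum q_i\partial_iF(R)$ gives, for $s\in[0,1]$,
$$F(R(t+hs))=F(R(t))+\sum_i\big(hs\,q_i(t)+h^{3/2}\theta_i\beta_i(s)\big)\partial_iF(R(t))+O_*(h^2). \tag{6}$$
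Here $\beta(0)=0$, and $\dot\beta(s)=h^{-1/2}(B(t+hs)-B(t))$ is a standard Brownian motion.

Summation by parts expresses $X(\varphi)$ through the linear interpolant of $\varphi$. Every test function used has $\|\varphi''\|_2\le C\sqrt n$. Hence
$$X(\varphi)=\int\varphi R\Lambda\,dW+\xi(\varphi)+O_*(n^{-3/2}),\qquad \mathbb E|\xi(\varphi)|^2\le C\big(\eta+\|\varphi''\|_2^2/n\big). \tag{7}$$
The noises $\xi(\varphi)$ are independent of $(B,W)$, and independent between different slots or cells. The last term changes $Z^D$ and $Z^\Sigma$ by $O_*(n^{3/7-3/2})$. This is within the remainder allowed below, so we omit it.

Let $\mathcal F_t$ be generated by all noises and auxiliary draws up to time $t$. Call statistics $Z_1,\dots,Z_N$ a *stream for $F$* if
$$Z_k=F(R(t_{k-1}))+\epsilon_k+O_*(N^{-1/2}),$$
where:

- $Z_k$ and $\epsilon_k$ are $\mathcal F_{t_k}$-measurable and $O_*(1)$;
- given $\mathcal F_{t_{k-1}}$, $\epsilon_k$ is centered and uncorrelated with the increments of $B$ in cell $k$.

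The images of step 5 are a stream for $\mathcal P$. The $Z_k^D$ are a stream for $RDR^T$, since their conditional means given $\mathcal F_{t_{k-1}}$ and all of $B$ are $\int\varphi^2RDR^Tdt$.

**Lemma 2** *The $Z^\Sigma_k$ are a stream for $R\Sigma R^T$.*

**Proof:** Fix a cell $(t,t+h]$ and let $\mathcal H=\mathcal F_t\vee\sigma(B)$. The vectors $Y,V$ are equivariant under rotations, so we may use coordinates in the frame $R(t)$.

*Cancellation.* First omit the noise. Then $x_a=\int\psi_aG_a\,dW$ and $\tilde x_a=\int s\psi_aG_a\,dW$, where $G_a=R\Lambda$ for planar forcing and $G_a=[g_a]R\Lambda$ for axial forcing. In both cases, with $u=Re_1$,
$$u^TG_a=0,\qquad \mathbb E[G_aG_a^T|\mathcal H]=R\,\mathrm{diag}(0,\bar d_2,\bar d_3)R^T .$$
By Eqn. 6, $u_1=1+O_*(h^2)$ and $u_j=hc_js+h^{3/2}\mu_j(s)+O_*(h^2)$ for $j=2,3$. Here
$$(c_2,c_3)=(q_3(t),-q_2(t)),\qquad(\mu_2,\mu_3)=(\theta_3\beta_3,-\theta_2\beta_2).$$
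Let $\mathbf x_j,\tilde{\mathbf x}_j\in\mathbb R^5$ list the $j$-th coordinates of the $x_a,\tilde x_a$. The constraint $u^TG_a=0$ gives
$$\mathbf x_1=-h(c_2\tilde{\mathbf x}_2+c_3\tilde{\mathbf x}_3)-h^{3/2}\chi+O_*(h^2),\qquad \chi_a=\sum_{j=2,3}\int\psi_a\mu_j\,(G_a\,dW)_j .$$
Similarly $\tilde{\mathbf x}_1=O_*(h)$. By Laplace expansion,
$$Y_i=\det[\mathbf x_1,\mathbf x_2,\mathbf x_3,\tilde{\mathbf x}_{i+1},\tilde{\mathbf x}_{i+2}],$$
with cyclic indices. Thus $Y_2,Y_3=O_*(h^2)$, since each has two columns of order $h$. In $Y_1$ the angular velocity cancels by a column operation:
$$Y_1=h^{3/2}\mathcal D+O_*(h^2),\qquad\mathcal D=\det[\chi,\mathbf x_2,\tilde{\mathbf x}_2,\mathbf x_3,\tilde{\mathbf x}_3].$$
Also $V_1=O_*(h)$. In particular $YV^T=O_*(h^{3/2})$.

*Conditional mean.* Given $\mathcal H$ the five slots are independent. By Itô's isometry in each slot, $\mathbb E[\mathcal DV_j|\mathcal H]$ may be computed, up to $O_*(h)$, as follows. Draw independent local times $s_a$ from the measures $\psi_a^2dt$. Let $x_{a,2},x_{a,3}$ be independent and centered, with variances $\bar d_2,\bar d_3$. Put $x_{a,1}=0$, $\tilde x_a=s_ax_a$ and $\chi_a=\sum_j\mu_j(s_a)x_{a,j}$.

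Now $V_2$ is the sum of the orthogonal monomials $\prod_{a\in S}x_{a,2}\prod_{a\notin S}x_{a,3}$ for
$$S=\{1\},\quad\{1,2,3\},\quad\{1,4,5\},\quad\{1,\dots,5\}.$$
The coefficient of such a monomial in $\mathcal D$ is a determinant. Its rows are $(\mu_2(s_a),1,s_a,0,0)$ for $a\in S$, and $(\mu_3(s_a),0,0,1,s_a)$ otherwise. It vanishes for the first and last $S$. For the other two it equals $(s_5-s_4)\Delta_{123}\mu_2$ and $(s_3-s_2)\Delta_{145}\mu_2$, where
$$\Delta_{abc}\mu=(s_c-s_b)\mu(s_a)-(s_c-s_a)\mu(s_b)+(s_b-s_a)\mu(s_c)=\int k_{abc}\,d\dot\mu .$$
Here $k_{abc}\ge0$ is the tent on $[s_a,s_c]$ with peak $(s_b-s_a)(s_c-s_b)$ at $s_b$. Both of these monomials have second moment $\kappa_2$. Exchanging the labels 2 and 3 is an even permutation of the columns of $\mathcal D$, so $V_3$ is treated in the same way.

Let $w_r$ be the mean of $(s_5-s_4)k_{123}+(s_3-s_2)k_{145}$ over the $s_a$. We have shown that
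$$\mathbb E[YV^T|\mathcal H]=h^{3/2}e_1b_r^T+O_*(h^2),\qquad b_r=\Big(0,\ \kappa_2\!\int w_r\,d\dot\mu_2,\ \kappa_3\!\int w_r\,d\dot\mu_3\Big)^T. \tag{8}$$
Consecutive $s_a$ differ by at least $1/10$. Hence $0\le w_r\le2$, and $w_r\ge1/500$ on $[2/5,3/5]$. Let $w^\pm,b^\pm$ be the averages over even and odd $r$. The known constant
$$c_J=\int_0^1w^+w^-\,ds \tag{9}$$
is then bounded above and away from zero.

*Noise.* By Eqn. 7, the noise variances are at most $C\lambda^2$, where $\lambda^2=\eta+h^{-4}/n\le C$. Since $1/h\le K_0$,
$$h^{-4}/n\le h^3,\qquad\eta\le h^4(n\eta)^{1/4}\le Jh^3 .$$
Each debiased pair differs from its noise-free value by $O_*(\lambda)$, and has the same conditional mean. By multilinearity and conditional independence, $H_r$ has the conditional mean in Eqn. 8, and $H_r=O_*(\sqrt J\,h^{3/2})$.

The $H_r$ are independent given $\mathcal H$. Therefore $H^\pm=O_*(1)$ and
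$$\mathbb E[Z_k^\Sigma|\mathcal H]=b^+(b^-)^T/c_J+O_*(h^{1/2}).$$
The leading term is a quadratic form in the increments of $B$ in the cell. It has mean $\Sigma$, and by parity it is uncorrelated with those increments. So we may take
$$\epsilon_k=\big(Z_k^\Sigma-\mathbb E[Z_k^\Sigma|\mathcal H]\big)+\big(b^+(b^-)^T/c_J-\Sigma\big).$$
Q.E.D.

**Lemma 3** *For a stream for $F$, with $t=(l-1)/M$, the sums in Eqn. 3 satisfy*
$$U_l^\pm=\sum_i\theta_i\,\partial_iF(R(t))\,\gamma_i+\epsilon^\pm+O_*(M^{-1/2}).$$
*Given $\mathcal F_t$, the vector $\gamma$ is standard Gaussian, and $\gamma,\epsilon^+,\epsilon^-$ are centered and mutually uncorrelated. Also $\epsilon^\pm=O_*(1)$.*

**Proof:** The remainders of the stream contribute $O_*(M^{3/2}N^{-1/2})=O_*(M^{-1/2})$. The terms $F(R(t_{k-1}))$ form a Riemann sum for $M^{3/2}\int\psi''(s)F(R(t+s/M))\,ds$, with error $O_*(M^{5/2}/N)$. Since $\psi''$ annihilates affine functions, Eqn. 6 gives the first term, with $\gamma=\int\psi\,d\dot\beta$.

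The $\epsilon_k$ contribute two martingale sums $\epsilon^\pm$ over disjoint sets of cells. Their squared coefficients sum to $O(M^4/N)=O(1)$. The definition of a stream gives the lack of correlation. Q.E.D.

An average of $N$ adapted $O_*(1)$ variables, with one-step conditional means $a+O_*(N^{-1/2})$, equals $a+O_*(N^{-1/2})$. We apply this to each step of the algorithm.

In step 3, merge the cells in pairs. By Lemma 2 the three traces are estimated with error $O_*(K_0^{-1/2})$. In each class, $(\theta_2,\theta_3)$ is a Lipschitz function of the traces used, uniformly near their true values. In class B this follows from
$$\sigma_3-\sigma_2=\big(2\,\mathrm{tr}\,\Sigma^2-(\mathrm{tr}\,\Sigma)^2\big)^{1/2},$$
which is bounded away from zero on $\mathcal A$.

In step 4, Lemma 3 shows that the average estimates $\sum\theta_i^2|\partial_iF|^2$ with error $O_*(L_0^{-1/2})$. For $F=R\,\mathrm{diag}(0,a_2,a_3)R^T$, this is the constant in Eqn. 4. Since $|a_2-a_3|$ is bounded below and $L_0\le CK_0$, the error in $\theta_1$ is $O_P(L_0^{-1/2})$. In class C this bound is trivial.

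In step 5, $\bar z_l$ is $\mathcal F_t$-measurable and equals $\mathcal P(R(t))+O_*(1/M)$. Lemma 3 gives conditional means $\theta_i^2+O_*(M^{-1/2})$, and hence error $O_P(m^{-1/8})$. This proves statement 1.

### Part (ii): A target that follows the track

Assume $|\theta_i'-\theta_i|\le CK_i^{-1/2}$, where $(K_1,K_2,K_3)=(L,K,K)$. By symmetry it suffices to show that the reference law for $\theta$ is contiguous to that for $\theta'$. For orientation processes determined by $B$, let $\mathsf P(R_1,R_2)$ be the law of the data when Eqn. 2 uses $R_1$ and the images use $R_2$.

**Coupling the orientations.** Let $T(\alpha)=e^{\alpha[e_1]}$, and let $\Omega_\perp$ denote the part of $\Omega$ orthogonal to $e_1$. Starting from $\alpha=0$, $\Omega=q(0)$ and $Q=R(0)$, solve
$$\dot\alpha=\Omega_1,\qquad \dot Q=Q[\Omega_\perp],\qquad d\Omega=\Gamma\,dB,\qquad\Gamma=T(\alpha)\Theta T(\alpha)^T .$$
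Then $R=QT(\alpha)$ has angular velocity $q=T(\alpha)^T\Omega$, and
$$dq=\Theta\,T(\alpha)^TdB-q_1\,e_1\times q\,dt .$$
The drift conserves $|q|$, and $\int T(\alpha)^TdB$ is a Brownian motion. As in the reduction, $\mathsf P(R,R)$ and the reference law for $\theta$ are mutually contiguous.

Put $\Omega'=\Omega+\dot\varepsilon$. Define $\alpha',Q',R',q',\Gamma'$ from $\Omega'$ and $\theta'$ as above, where
$$\varepsilon_i(t)=\int_0^t(t-r)e^{-K_i(t-r)}\big((\Gamma'-\Gamma)\,dB(r)\big)_i .$$
This is not circular. The first integrator is $(\theta_1'-\theta_1)dB_1$, and it determines $\alpha'=\alpha+\varepsilon_1$ and $\Gamma'$. In particular $\varepsilon_1=O_*(L^{-2})$. The other two rows of $\Gamma'-\Gamma$ are bounded by
$$C\big(K^{-1/2}+|\theta_2-\theta_3|\,|\varepsilon_1|\big)=O_*(K^{-1/2}),$$
because $L^4\ge K$ in classes A and B, and $\theta_2=\theta_3$ in class C. Hence $\varepsilon_i=O_*(K_i^{-2})$ and $\dot\varepsilon_i=O_*(K_i^{-1})$ for every $i$. Differentiation gives
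$$d\Omega_i'=(\Gamma'dB)_i-(2K_i\dot\varepsilon_i+K_i^2\varepsilon_i)\,dt .$$
With the Brownian motion $B'=\int T(\alpha')^TdB$, it follows that
$$dq'=\Theta'dB'+O_*(1)\,dt,\qquad \bar q:=\sup|q'|=O_*(1). \tag{10}$$

Integrating $\frac d{dt}(Q'Q^T)=Q'[\dot\varepsilon_\perp]Q^T$ by parts gives $Q'-Q=O_*(K^{-2})$. So the intermediate orientation $R^\circ=QT(\alpha')=RT(\varepsilon_1)$ satisfies
$$R^\circ-R=O_*(L^{-2}),\qquad R'-R^\circ=O_*(K^{-2}). \tag{11}$$

**A trace bound.** Define $\mathcal L:L^2([0,1],\mathbb R^3)\to\mathbb R^{3n}$ by $(\mathcal Lf)_j=\int_0^{j/n}(j/n-t)f(t)\,dt$. Let $S$ be multiplication by a bounded matrix function, and put
$$\mathcal C=\mathrm{Id}+\mathcal LSS^T\mathcal L^*,\qquad\Pi=S^T\mathcal L^*\mathcal C^{-1}\mathcal LS .$$
Then $0\le\Pi\le\mathrm{Id}$, and for every interval $I$,
$$\mathrm{tr}(1_I\Pi1_I)\le6+C\|S\|_\infty^2(n|I|+1)|I|^3 . \tag{12}$$
Indeed, let $G=\mathcal LS1_I$. Since $\mathcal C\ge\mathrm{Id}+GG^*$, the trace is at most $\sum\min(1,s_i^2)$ over the singular values of $G$. The rows with $j/n$ before $I$ vanish, and those after $I$ have joint rank at most 6. The remaining rows have squared Hilbert–Schmidt norm at most the second term.

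**Changing the rotation about the first axis.** We claim that $\mathsf P(R,R)\triangleleft\mathsf P(R^\circ,R)$. If $d_2=d_3$ the two laws are equal, because $R^\circ DR^{\circ T}=RDR^T$.

In class A, write $T(\varepsilon_1)DT(\varepsilon_1)^T=\Lambda(\mathrm{Id}+\Xi)\Lambda$, with $\Xi$ symmetric and $|\Xi|\le C|\varepsilon_1|$. The left side lies between two fixed positive multiples of $D$. Take $S=R\Lambda$. Given $B$, the two vectors of tracking data are Gaussian with equal means. Their covariances are $\mathcal C$ and $\mathcal C+\mathcal LS\Xi S^T\mathcal L^*$, and these are uniformly comparable. The relative entropy is therefore at most
$$C\,\mathrm{tr}(\Pi\Xi\Pi\Xi)\le C\,\mathrm{tr}(\Pi\Xi^2)\le C\sum_I\sup_I|\varepsilon_1|^2,$$
where Eqn. 12 is used on a partition into $\lceil n^{1/4}\rceil$ equal intervals. Since $L\ge n^{1/16}$,
$$\sup_I|\varepsilon_1|=O_*(L^{-2}+n^{-1/4}L^{-1})=O_*(n^{-1/8}).$$
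The entropy has bounded mean, and Lemma 1(a) proves the claim.

It remains to show that $\mathsf P(R^\circ,R)$ is contiguous to the reference law for $\theta'$.

**The case $\eta\ge n^{-3/7}$.** Compare $\mathsf P(R^\circ,R)$ with $\mathsf P(R',R')$, given $(B,W)$. The tracking data have the common covariance $\mathcal C$, now with $S=\sqrt\eta\,\mathrm{Id}$. By Eqn. 11, the difference of their means has second-moment matrix at most $CK^{-4}\mathcal L\mathcal L^*$. Applying Eqn. 12 to $\lceil(n\eta)^{1/4}\rceil$ equal intervals bounds the expected relative entropy by
$$CK^{-4}\,\mathrm{tr}(\mathcal L^*\mathcal C^{-1}\mathcal L)\le CK^{-4}\eta^{-1}(n\eta)^{1/4}=C(K_0/K)^4\le C .$$
The images add at most $Cm(L^{-4}+K^{-4})\le C$. Lemma 1(a) gives $\mathsf P(R^\circ,R)\triangleleft\mathsf P(R',R')$. Eqn. 10 and Lemma 1(b) finish this case.

**The case $\eta<n^{-3/7}$: steering.** Here the preceding bound fails, and we correct the difference between the tracks by feedback. Put $h=1/\lceil n^{1/7}\rceil$ and $\delta=K^{-2}$. Then $\delta\le4h^2$ and $nh^3\delta^2\le1$. We construct
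$$R''=e^{[\gamma]}R',\qquad d\dot p''=R''\Lambda(dW+w\,dt)+\sqrt\eta\,d\bar W .$$
The tilt $\gamma$ will anticipate $W$ within each cell. Since $R''$ is $C^1$, integrals against $W$ are defined pathwise by parts.

Fix nonzero smooth functions $\varphi_1,\dots,\varphi_{22}$ with disjoint compact supports in $(0,1)$. On the cell starting at $t_k=kh$, use local time $s$ and put $W_k(s)=h^{-1/2}(W(t_k+hs)-W(t_k))$. The controls on this cell are
$$\gamma=R'(t_k)\sum_l\varphi_l(s)a_l,\qquad w=h^{-1/2}(b_0+b_1s),$$
with coefficients $\mathbf c_k=(a_1,\dots,a_{22},b_0,b_1)$, each in $\mathbb R^3$.

Let $p^\circ$ be the track generated by $R^\circ$, and let $f=p''-p^\circ$. Define
$$\mathbf f_k=\big(h^{-1/2}\dot f(t_k),\,h^{-3/2}f(t_k)\big),\qquad \Phi(x,y)=(x,x+y),\qquad\mathcal I(d\nu)=\Big(\int_0^1d\nu,\int_0^1(1-s)\,d\nu\Big).$$
Then $\mathbf f_0=0$ and
$$\mathbf f_{k+1}=\Phi\mathbf f_k+\nu_k+\mathcal I\big((R''-R')\Lambda\,dW_k+R''\Lambda(b_0+b_1s)\,ds\big), \tag{13}$$
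where $\nu_k=\mathcal I((R'-R^\circ)\Lambda\,dW_k)=O_*(\delta)$ by Eqn. 11. We choose $\mathbf c_k$ to cancel $\Phi\mathbf f_k$ to first order:
$$\mathcal I\Big(\sum_l\varphi_l\,a_l\times\Lambda\,dW_k+\Lambda(b_0+b_1s)\,ds\Big)=-R'(t_k)^T\Phi\mathbf f_k . \tag{14}$$
The rotation on the right acts on both components.

*Solving for the controls.* Take $a_l$ parallel to $e_3$ for planar forcing, and orthogonal to $e_1$ for axial forcing. Then $a_l\times\Lambda\,dW_k$ lies in $\ker\Lambda$. The coordinates of Eqn. 14 in the range of $\Lambda$ therefore determine $b_0,b_1$ in that range by a fixed linear map. In particular, *$w$ does not depend on $W_k$*.

Each coordinate in $\ker\Lambda$ gives two equations in 22 unknowns, and we take the solution of least norm. Up to a constant factor, the columns of this system are $\int(1,1-s)^T\varphi_l\,dW_{k,j}$ for one coordinate $j$. They are independent nondegenerate Gaussian vectors. Their joint density is bounded by a multiple of an isotropic Gaussian density. In the isotropic case, the distance from either row to the span of the other is a multiple of a $\chi_{21}$ variable. So the least singular value has a finite moment of order $-20$, and
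$$|\mathbf c_k|\le\Upsilon_k|\mathbf f_k|,\qquad\mathbb E\,\Upsilon_k^{20}\le C .$$

*Stability.* Suppose $|\mathbf c_k|\le1$. The $C^1$ norm in $s$ of $R''-R'-[\gamma]R'(t_k)$ is at most $C|\mathbf c_k|(|\mathbf c_k|+h\bar q)$. Also $|R''-R'(t_k)|\le C(|\mathbf c_k|+h\bar q)$. Eqns. 13, 14 and integration by parts give
$$|\mathbf f_{k+1}|\le|\nu_k|+C(1+\|W_k\|_\infty)(|\mathbf c_k|+h\bar q)\,|\mathbf c_k| . \tag{15}$$
Let $\mathcal E$ be the event that $\bar q$ and all the $\Upsilon_k$, $\|W_k\|_\infty$ and $|\nu_k|/\delta$ are at most $h^{-1/10}$. Twentieth moments give $P(\mathcal E^c)\le Ch$.

On $\mathcal E$, suppose $|\mathbf f_k|\le2\delta h^{-1/10}$. Then $|\mathbf c_k|\le h$, and the last term of Eqn. 15 is at most $Ch^{7/10}|\mathbf f_k|\le|\mathbf f_k|/2$. The same bound therefore holds for $\mathbf f_{k+1}$. By induction,
$$|\mathbf f_{k+1}|\le|\nu_k|+\tfrac12|\mathbf f_k|\qquad\text{on }\mathcal E,\text{ for all }k .$$
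Summing the geometric series gives $1_{\mathcal E}\mathbf f_k=O_*(\delta)$. By Hölder's inequality, $\|1_{\mathcal E}\mathbf c_k\|_{L^4}\le C\delta$.

*The data agree.* Apply Eqn. 13 to an initial part of a cell. On $\mathcal E$ this gives
$$h^{-3/2}|f(t)|\le C|\mathbf f_k|+C(1+\|W_k\|_\infty)|\mathbf c_k|+O_*(\delta).$$
Also $|R''-R|\le C|\mathbf c_k|+|R'-R|$. Therefore
$$\mathbb E\,1_{\mathcal E}\Big(\sum_j|f(\tfrac jn)|^2+\sum_l|\mathcal P(R''(\tfrac lm))-\mathcal P(R(\tfrac lm))|^2\Big)\le Cnh^3\delta^2+Cm(K^{-4}+L^{-4})\le C .$$
Given $(B,W,\bar W)$, the expression in parentheses is twice the relative entropy between the two data laws. By Lemma 1(a), $\mathsf P(R^\circ,R)$ is contiguous to the law of the data generated by $(p'',R'')$.

*The controls have bounded energy.* The angular velocity of $R''$ is $q''=q'+R'^Tg$, where $[g]=e^{-[\gamma]}\frac d{dt}e^{[\gamma]}$. The added term is $C^1$ and vanishes near the ends of each cell. On $\mathcal E$ its derivative is at most $Ch^{-2}|\mathbf c_k|$. Together with Eqn. 10, this gives $dq''=\Theta'(dB'+b\,dt)$, with
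$$\mathbb E\,1_{\mathcal E}\int|b|^2dt\le C(1+h^{-4}\delta^2)\le C,\qquad \mathbb E\,1_{\mathcal E}\int|w|^2dt\le C\delta^2/h\le C .$$
Thus $(p'',R'')$ is the reference motion of type $\theta'$, driven by $B'+\int b\,dt$ and $W+\int w\,dt$.

Finally, reveal the noises in the following order: $W$ on the first cell, $B$ on the first cell, $W$ on the second cell, and so on. The increments of $W$ and $B'$, concatenated in this order, form a Brownian motion on $[0,2]$ for that filtration. On each cell, $w$ depends only on earlier cells. The drift $b$ depends only on earlier cells, on $W$ in the current cell, and on the past of $B$. So the concatenated drift is adapted, and its energy is $O_P(1)$.

By Lemma 1(b), the law of the data generated by $(p'',R'')$ is contiguous to the reference law for $\theta'$. Contiguity is transitive, and statement 2 follows. Q.E.D.

## References

[1] M. I. Miller, A. Srivastava, and U. Grenander. Conditional-mean estimation via jump-diffusion processes in multiple target tracking/recognition. *IEEE Transactions on Signal Processing*, 43, 1995.

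[2] J. D. Kendrick, P. S. Maybeck, and J. G. Reid. Estimation of aircraft target motion using orientation measurements. *IEEE Transactions on Aerospace and Electronic Systems*, 17, 1981.

[3] S. M. Herman. *A Particle Filtering Approach to Joint Passive Radar Tracking and Target Classification*. Ph.D. dissertation, University of Illinois, 2002.

[4] U. Grenander, A. Srivastava, and M. I. Miller. Asymptotic performance analysis of Bayesian target recognition. *IEEE Transactions on Information Theory*, 46, 2000.

[5] A. Zaitouny, T. Stemler, and K. Judd. Tracking rigid bodies using only position data: A shadowing filter approach based on Newtonian dynamics. *Digital Signal Processing*, 67:81–90, 2017.

[6] D. Kobayashi and V. Putkaradze. Estimation of spacecraft inertia tensor using attitude-only data from torque-free motion. arXiv:2608.08886, 2026.

[7] S. Roh, J. Yi, and Y. W. Kim. Analysis of diffusion trajectories of anisotropic objects. arXiv:1508.07121, 2015.

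[8] C. H. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum, and G. Szymanski. Statistical inference for rough volatility: Minimax theory. *The Annals of Statistics*, 52, 2024. arXiv:2210.01214.

[9] M. Hoffmann. Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications*, 97, 2002.

[10] A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. *The Annals of Statistics*, 35, 2007.

[11] J. Jacod and M. Podolskij. A test for the rank of the volatility process: The random perturbation approach. *The Annals of Statistics*, 41, 2013.

[12] M. Reiß and L. Winkelmann. Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *The Annals of Statistics*, 51, 2023.

[13] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter. Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications*, 119, 2009.

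[14] M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probability Theory and Related Fields*, 124, 2002.
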